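# Minimax conditional quantile estimation under the LTRC model with functional regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the conditional quantiles of a left-truncated and right-censored (LTRC) response, uniformly over a set of functional covariates. The data are i.i.d. The pair of truncation and censoring times is independent of the response and the covariate, but its law is arbitrary, unknown, and may vary with the sample size. Assuming a bounded hazard, a density bounded below and a Hölder condition with known exponent, we prove a finite-sample bound for a new estimator that also learns from the entry times. We prove a matching lower bound when the exponent is at most one, the small ball probabilities are comparable, the packing numbers grow at least polynomially and the class is nondegenerate. The result contains the rate of Chemerik and Guessoum (2025). Under short follow-up it is faster than any rate their estimator can attain over the class.

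**Key Words:** Conditional quantile, Functional variable, Heavy censoring, LTRC model, Minimax rate.

**Mathematical Subject Classification:** 62G05, 62N02, 62R10, 62C20.

## 1. Introduction

Conditional quantiles describe how a lifetime depends on an explanatory variable, and they remain accessible when the upper tail of the lifetime is not observed. Let $Y$ be a lifetime and $X$ a covariate in a semi-metric space $(\Im,d)$, as in Ferraty and Vieu (2006). We write

$$F(y|x)=\mathbb P(Y\le y\mid X=x),\qquad Q_p(x)=\inf\{y:F(y|x)\ge p\},\quad 0<p<1.$$

For complete data, Ferraty et al. (2010) obtained rates that are uniform in $x$ under entropy conditions. Mas (2012) and Chagny and Roche (2014) proved lower bounds in terms of small ball probabilities.

For incomplete data and a Euclidean covariate, the basic tool is the conditional product-limit estimator of Beran (1981). Iglesias-Pérez and González-Manteiga (1999) extended it to LTRC data, and Iglesias-Pérez (2003) studied its quantiles. In general spaces, right censoring was treated by Horrigue and Ould Said (2011) and, with finite-sample pointwise bounds, by Chen (2019). Left truncation was treated by Helal and Ould Said (2016).

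The closest work is Chemerik and Guessoum (2025). For LTRC data, their Theorem 4.1 gives a weighted kernel estimator with the uniform almost sure rate

$$O\Big(h_K^{\beta_1}+h_H^{\beta_2}+\sqrt{\frac{\log n}{n\phi(h_K)}}\Big),\tag{1}$$

where $h_K,h_H$ are bandwidths and $\phi$ is the small ball probability. Their truncation and censoring times are mutually independent and have fixed laws. The probability of being at risk stays away from zero, and no lower bound is given.

The truncation times, also called entry times, are themselves informative about survival. When their law is known, this is exploited in the theory of length-biased sampling (Vardi, 1989; van Es et al., 2000; Asgharian and Wolfson, 2005). When their law is unknown but does not depend on the covariate, Huang and Qin (2013) and Wu et al. (2018) used it to gain efficiency in the additive and proportional hazards models.

We bring this last idea to the nonparametric problem, where it changes the rate. Under the assumptions of Section 4, we determine the minimax uniform error up to constants, for every joint law of the truncation and censoring times and every sample size. To our knowledge, this is new even for a real covariate.

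For example, let the entry times be spread over the time interval, and let the follow-up have length of order $w$. About $nw$ observations are then uncensored, and no estimator of the type behind (1) can beat the complete-data rate for $nw$ observations. With Hölder exponent $\beta\le1$ and $\phi(h)\asymp h^\gamma$, the minimax rate is instead

$$\min\Big\{\Big(\frac{\log n}{n\sqrt w}\Big)^{\frac{\beta}{2\beta+\gamma}},\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{3\beta+\gamma}}\Big\}+\frac1{\sqrt{nw}}.$$

If $\log(1/\phi(h))\asymp h^{-\gamma}$, as is typical of curves, the complete-data rate for all $n$ observations is attainable exactly when $nw$ is at least of order $(\log n)^{2\beta/\gamma}$.

Section 2 describes the model and Section 3 the estimator. Section 4 contains the assumptions and results, and Section 5 computes the rates in two examples. The main proofs are in Section 6. Section 7 concludes, and the technical lemmas are in the Appendix.

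## 2. LTRC model and hazard estimate

Let $T$ and $C$ be the truncation and censoring times, $Z=\min(Y,C)$ and $\delta=\mathbf 1_{\{Y\le C\}}$. A subject is sampled only if $T\le Z$, and we observe $n$ i.i.d. vectors $(X_i,T_i,Z_i,\delta_i)$. Unless stated otherwise, we assume that

$$(T,C)\ \text{is independent of}\ (X,Y).\tag{2}$$

The variables $T$ and $C$ may depend on each other.

We choose the origin and unit of time so that $Y>0$ and the period of interest is $[0,1]$. The quantiles of interest lie in $D=[t_0,t_1]$, where $0<t_0<t_1\le1$.

Let $\mu$ be the law of $X$, and let $\pi$ be the law of $(T^+,C^+)$ given $T\le C$. From now on these positive parts are written $T,C$. The law $\mathbf P$ of a sampled subject, with expectation $\mathbf E$, is obtained by conditioning $\mu(dx)F(dy|x)\pi(dt,dc)$ on the event $\{Y\ge T\}$. This event has probability $\theta\in(0,1]$. Put

$$r(t)=\pi(T<t\le C),\qquad \nu(I)=\pi(T\in I)\quad\text{for }I\subset[0,1].$$

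For $A\subset\Im$ with $\mu(A)>0$, let $F_A$, $\lambda_A$ and $\Lambda_A$ be the distribution function, hazard and cumulative hazard of $Y$ given $X\in A$, before truncation. By (2), for $t\in[0,1]$,

$$\begin{aligned}\mathbf P(X\in A,\ T<t\le Z)&=\theta^{-1}\mu(A)e^{-\Lambda_A(t)}r(t),\\ \mathbf P(X\in A,\ T\in dt)&=\theta^{-1}\mu(A)e^{-\Lambda_A(t)}\nu(dt).\end{aligned}\tag{3}$$

Define

$$R_A(t)=\sum_{i=1}^n\mathbf 1_{\{X_i\in A,\,T_i<t\le Z_i\}},\qquad N_A(t)=\sum_{i=1}^n\delta_i\mathbf 1_{\{X_i\in A,\,Z_i\le t\}}.$$

For an integer $k\ge1$, we use a regularized Nelson–Aalen estimator and an observable measure of its error on an interval $I$:

$$\Lambda_{A,k}(t)=\int_0^t\frac{dN_A}{R_A+k},\qquad \Gamma_{A,k}(I)=\int_I\frac{k}{R_A(t)+k}\,dt.$$

## 3. Conditional distribution and quantile estimation

Let $\Omega\subset\Im$ be the nonempty set on which we estimate, and let $B(x,h)$ denote a closed ball. Let $\mathcal N(h)$ be the largest number of points of $\Omega$ at mutual distances greater than $2h$. It is finite under Assumption A1 below. For each $h$, fix such a family of points. Every $x\in\Omega$ lies within $2h$ of one of them, and $B_h(x)$ denotes the ball of radius $h$ around the first such point.

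The estimator depends on the Hölder exponent $\beta$ and on a level $\alpha\in(0,1/4]$. Below, $\eta$ ranges over $\{1,1/2,1/4,\dots\}$.

**Step 1: the marginal hazard.** Let $z_0=\lceil\log(10/\alpha)\rceil$. Let $\tilde\eta$ be the smallest $\eta$ such that $\Gamma_{\Im,z_0/\eta}([0,t_1])\le6\eta$. Set $\Lambda_n=\Lambda_{\Im,z_0/\tilde\eta}$.

**Step 2: the effect of the covariate.** Given $x\in\Omega$ and $\eta$, put

$$h=\eta^{1/\beta},\qquad B=B_h(x),\qquad z=\Big\lceil\log\frac{40\,\mathcal N(h)}{\alpha\eta^3}\Big\rceil,\qquad k=z/\eta.\tag{4}$$

A *grid interval* is a closed interval with distinct endpoints in $\eta\mathbb Z\cap[0,1]$. A grid interval $I$ is *followed* if $\Gamma_{B,k}(I)\le24\eta$. It is an *anchor* if it is followed and at least $z/\eta^2$ subjects have $X_i\in B$ and $T_i\in I$. For an anchor and $A\in\{B,\Im\}$, let

$$W_A(I)=\sum_{i=1}^n\mathbf 1_{\{X_i\in A,\,T_i\in I\}}e^{\Lambda_{A,k}(T_i)},\qquad m_n(I)=\log\frac{W_B(I)}{W_\Im(I)}.$$

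We say that $y\in D$ is *reached at accuracy $\eta$* in either of the following cases.

(a) Some followed interval contains $0$ and $y$. We then set $\Delta_\eta(y|x)=\Lambda_{B,k}(y)-\Lambda_{\Im,k}(y)$.

(b) Case (a) fails, but there are anchors $I_0\ni0$ and $I_1\ni y$. Taking the first such pair in a fixed order, we set

$$\Delta_\eta(y|x)=\Lambda_{B,k}(y)-\Lambda_{\Im,k}(y)-m_n(I_1)+m_n(I_0).$$

**Step 3: the estimators.** Let $\hat\eta=\hat\eta(x,y)$ be the smallest $\eta$ at which $y$ is reached. Define

$$F_n(y|x)=1-\exp\big\{-\big(\Lambda_n(y)+\Delta_{\hat\eta}(y|x)\big)^+\big\},\qquad Q_{p,n}(x)=\inf\{y\in D:F_n(y|x)\ge p\},$$

with $Q_{p,n}(x)=t_1$ if the set is empty. Both $\tilde\eta$ and $\hat\eta$ exist, because $\eta=1$ qualifies and, for a given sample, sufficiently small $\eta$ do not.

**Remark 3.1.** The weights in $W_A$ are the inverse survival weights with which Wang (1991) estimated the truncation law. With the true hazards, (3) shows that $m_n(I)$ would estimate $\log\mu(B)$ for every $I$. Thus $m_n(I_1)-m_n(I_0)$ measures the error that the difference of the hazard estimates has accumulated between $I_0$ and $I_1$. Case (b) subtracts this error, so the subjects in $B$ need not be followed between the two anchors.

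## 4. Assumptions and main results

The letters $c,c'$ denote positive constants that may change from line to line.

**A1.** $\phi(h):=\inf_{x\in\Omega}\mu(B(x,h))>0$ for every $h>0$.

**A2.** Each $F(\cdot|x)$ has a density $f(\cdot|x)$, and there are positive constants $\beta,c_1,M,\tau$ such that:

- (i) $|F(y|x)-F(y|x')|\le c_1d(x,x')^\beta$ for $x\in\Omega$, $x'\in\Im$ and $y\in D$;
- (ii) $\lambda_A\le M$ on $[0,1]$ whenever $A$ is $\Im$ or a ball centred in $\Omega$;
- (iii) $f(y|x)\ge\tau$ for $x\in\Omega$ and $y\in D$.

**A3** (for the lower bounds only).

- (i) $\beta\le1$, and $\mu(B(x,h))\le c_2\phi(h)$ for $x\in\Omega$ and $h\le1$.
- (ii) $\mathcal N(h)\ge c_3h^{-c_4}$ for $h\le1$, with $c_3,c_4>0$.
- (iii) With $\ell=-\log(1-p)$, we have $M>\ell/t_0$ and $\tau<\ell e^{-\ell/t_0}$.

**Comments on the assumptions.** No condition is placed on $\pi$. The upper bound needs no separate compactness or entropy condition, because disjointness of the balls gives

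$$\mathcal N(h)\le1/\phi(h).\tag{5}$$

A3(i) is the usual two-sided small ball condition. A3(ii) holds as soon as $\Omega$ contains a connected set of positive diameter. A3(iii) ensures that the exponential laws with $p$-quantile in $D$ satisfy A2 with room to spare.

The rate is expressed through two moduli, in the spirit of Donoho and Liu (1991). Let $\mathcal U_\varepsilon$ be the set of 1-Lipschitz functions $u$ on $[0,1]$ with $u(0)=0$ and $\max_D|u|\ge\varepsilon$. Put

$$\mathcal E(u,m)=\int_0^1u'^2r\,dt+\int_{[0,1]}(u-m)^2d\nu,$$

$$J(\varepsilon)=\inf_{u\in\mathcal U_\varepsilon,\ m\in\mathbb R}\mathcal E(u,m),\qquad J_0(\varepsilon)=\inf_{u\in\mathcal U_\varepsilon}\int_0^1u'^2r\,dt.$$

Both are infinite if $\mathcal U_\varepsilon$ is empty. The first term of $\mathcal E$ is the information in the follow-up, and the second is the information in the entries. Dividing $u$ and $m$ by $K\ge1$ shows that

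$$J(K\varepsilon)\ge K^2J(\varepsilon),\qquad J_0(K\varepsilon)\ge K^2J_0(\varepsilon).\tag{6}$$

Let $\varepsilon_n$ be the infimum of the $\varepsilon\in(0,1]$ satisfying

$$n\,\phi(\varepsilon^{1/\beta})\,J(\varepsilon)\ge\log\frac{\mathcal N(\varepsilon^{1/\beta})}{\alpha\varepsilon}\qquad\text{and}\qquad nJ_0(\varepsilon)\ge\log\frac1\alpha,\tag{7}$$

and let $\varepsilon_n=1$ if there is none.

**Proposition 4.1.** *Assume A1 and A2(i)–(ii). There is a constant $c$, depending only on $\beta,c_1,M$, such that for all $n$, $\pi$ and $\alpha\in(0,1/4]$, on an event of probability at least $1-\alpha$,*

$$\sup_{x\in\Omega}\sup_{y\in D}|F_n(y|x)-F(y|x)|\le c\,\varepsilon_n.$$

**Theorem 4.1.** *Assume A1 and A2. On the same event,*

$$\sup\big\{|Q_{p,n}(x)-Q_p(x)|:\ x\in\Omega,\ 0<p<1,\ Q_p(x)\in D\big\}\le c\,\varepsilon_n/\tau.\tag{8}$$

**Corollary 4.1.** *Assume A1 and A2, let the laws be fixed with $\inf_{(0,1]}r>0$, and take $\alpha=n^{-2}$. For every positive sequence $h_n$, the left side of (8) is*

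$$O\Big(h_n^\beta+\sqrt{\frac{\log n}{n\phi(h_n)}}\Big)\quad a.s.$$

**Remark 4.1.** Corollary 4.1 covers the setting of Chemerik and Guessoum (2025), with their interval $[a_V,b]$ rescaled to $[0,1]$ and $\beta=\beta_1$. Their identity (6) is the one given by our condition (2). Their inequality (14) uses $Q_p(x)\le b$, and their bounded density keeps $Q_p(x)$ away from $a_V$, so a suitable $D$ exists. Their endpoint conditions give $\inf r>0$. By compactness of $\Omega$, their local Hölder condition implies A2(i). Their positive density, continuity and compactness bound $1-F(b|x)$ below near $\Omega$. This bounds $1-F_A(b)$ below, which gives A2(ii).

We therefore recover (1) without the term $h_H^{\beta_2}$ and uniformly in $p$. We also dispense with the covering of $\Omega$ by $O(1/s)$ balls of radius $s$, which the proof of their Lemma 9.2 uses.

For the lower bounds, fix $p$, $\mu$ and $\pi$. Let $\mathcal P$ be the class of models $(\mu',\pi',F)$ that satisfy A2, have $Q_p(x)\in D$ on $\Omega$, and have densities $d\mu'/d\mu$ and $d\pi'/d\pi$ with values in $[1/2,2]$. By (6), Theorem 4.1 holds throughout $\mathcal P$ with the bound $2c\,\varepsilon_n/\tau$, where $\varepsilon_n$ is computed from $(\mu,\pi)$.

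**Theorem 4.2.** *Assume A1 and A3. There is $c'>0$, depending only on $p$, $D$ and the constants in A2–A3, such that for all $n$, $\pi$ and $\alpha\in(0,1/4]$, every estimator $\widehat Q$ satisfies*

$$\sup_{\mathcal P}\ \mathbf P\Big(\sup_{x\in\Omega}|\widehat Q(x)-Q_p(x)|\ge c'\varepsilon_n\Big)>\alpha.\tag{9}$$

Thus $\varepsilon_n$ is the minimax rate, logarithmic factors included. The next result describes the limits of the two earlier approaches. Let $\varepsilon_n'$ be defined by (7) with $J$ replaced by $J_0$. Let $\varepsilon_n''$ be defined by (7) with both $J(\varepsilon)$ and $J_0(\varepsilon)$ replaced by $\varepsilon^2\int_0^1r$.

**Theorem 4.3.** *Assume A1 and A3.*

*(i) Enlarge $\mathcal P$ by replacing (2) with conditional independence: given $X=x$, the pair $(T,C)$ is independent of $Y$ and has a law $\pi_x$ with $d\pi_x/d\pi\in[1/2,2]$. Over this class, (9) holds with $\varepsilon_n'$.*

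*(ii) Over $\mathcal P$, (9) holds with $\varepsilon_n''$ for every estimator that uses $X_i$ only when $\delta_i=1$.*

**Remark 4.2.** Part (i) concerns the model for which conditional product-limit estimators are designed. Part (ii) applies to the estimator of Chemerik and Guessoum (2025), for all kernels and bandwidth sequences.

## 5. Examples

In this section $\alpha$ is fixed and A1–A3 hold. We consider two types of design, as $h\to0$:

$$\text{(P)}\quad\phi(h)\asymp h^\gamma,\qquad\qquad\text{(E)}\quad\log(1/\phi(h))\asymp h^{-\gamma}.$$

For instance, (E) holds with $\gamma=2$ for Brownian motion in the supremum norm, with $\Omega$ a Cameron–Martin ball. By (5), the first logarithm in (7) is of order $\log(2/\varepsilon)$ under (P), and is $O(\varepsilon^{-\gamma/\beta})$ under (E).

For complete data, $J(\varepsilon)\asymp J_0(\varepsilon)\asymp\varepsilon^2$. The rates are then $(\log n/n)^{\beta/(2\beta+\gamma)}$ under (P) and $(\log n)^{-\beta/\gamma}$ under (E).

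### 5.1. Short follow-up

**Corollary 5.1.** *Let $w=w_n\in(0,1]$ with $nw\to\infty$. Suppose that on $(0,1]$, uniformly in $n$, we have $r\asymp w$ and $\nu$ has a density of order one. Under (P),*

$$\varepsilon_n\asymp\min\Big\{\Big(\frac{\log n}{n\sqrt w}\Big)^{\frac{\beta}{2\beta+\gamma}},\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{3\beta+\gamma}}\Big\}+\frac1{\sqrt{nw}},\qquad \varepsilon_n'\asymp\varepsilon_n''\asymp\Big(\frac{\log (nw)}{nw}\Big)^{\frac{\beta}{2\beta+\gamma}}.$$

*Under (E),*

$$\varepsilon_n\asymp(\log n)^{-\beta/\gamma}+\frac1{\sqrt{nw}},\qquad\varepsilon_n'\asymp\varepsilon_n''\asymp(\log (nw))^{-\beta/\gamma}.$$

*Proof.* The rates follow by solving (7), once we show that for $\varepsilon\le t_1$

$$J_0(\varepsilon)\asymp w\varepsilon^2,\qquad J(\varepsilon)\asymp\varepsilon^2(\sqrt w+\varepsilon).$$

The first relation follows from the Cauchy–Schwarz inequality and a linear test function.

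For the second, let $u\in\mathcal U_\varepsilon$ and $v=u-m$. Then $\|v\|_\infty\ge\varepsilon/2$, and the Lipschitz property gives $\|v\|_2^2\ge c\varepsilon^3$. Moreover,

$$\|v\|_\infty^2\le\|v\|_2^2+2\|v\|_2\|v'\|_2\le2w^{-1/2}\big(\|v\|_2^2+w\|v'\|_2^2\big).$$

These inequalities bound $J$ below. For the upper bound, take $m=0$ and the tent function of height $\varepsilon$, centre $t_1$ and half-width $\max(\varepsilon,t_1\sqrt w)$. ∎

This situation occurs with independent $T$ and $C$, as in Chemerik and Guessoum (2025). Let $C$ be exponential with mean $w$, and let $T$ have density proportional to $e^{t^+/w}$ on $[-w,1]$. Given $T\le C$, the entry time is uniform, the follow-up is exponential with mean $w$, and $r=w/(1+w)$ on $(0,1]$.

Under (P) with $\beta=1$, $\gamma=2$ and $w=n^{-1/2}$, our rate is $n^{-1/5}$ up to logarithms, while their estimator cannot beat $n^{-1/8}$. Under (E) with $nw=(\log n)^{2\beta/\gamma}$, the comparison is between $(\log n)^{-\beta/\gamma}$ and $(\log\log n)^{-\beta/\gamma}$.

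### 5.2. A fixed law with a thin risk set

A gain also occurs for laws that do not vary with $n$. Fix $0<s_0<t_0$ and $q>1$. Let $T$ be uniform on $[-1,1]$ and $C=T+(|T-s_0|/2)^q$. Then $r(t)\asymp|t-s_0|^q$ on $(0,1]$, so the integral $\int dt/r$ governing the variance of product-limit estimators diverges.

Here $J_0(\varepsilon)\asymp\varepsilon^{1+q}$ for small $\varepsilon$. For the upper bound, take $u'=\mathbf 1_{[s_0,s_0+\varepsilon]}$. For the lower bound, apply Cauchy–Schwarz to $\int_{|t-s_0|>\varepsilon/4}|u'|\ge\varepsilon/2$.

On $[0,s_0/2]$ and on $D$, both $r$ and the density of $\nu$ are bounded below. The Sobolev inequality used in Corollary 5.1 gives $(u-m)^2\le c\,\mathcal E(u,m)$ on both intervals, and hence $J(\varepsilon)\asymp\varepsilon^2$. Under (P),

$$\varepsilon_n\asymp\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+\gamma}}+n^{-\frac1{1+q}},\qquad\varepsilon_n'\asymp\Big(\frac{\log n}n\Big)^{\frac{\beta}{(1+q)\beta+\gamma}}.$$

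The complete-data rate is therefore attainable exactly when $q\le1+\gamma/\beta$. Under conditional independence alone, it is lost for every $q>1$.

## 6. Proofs of the main results

### Proof of Proposition 4.1

Let $K^2=50e^M$. We may assume $2K\varepsilon_n\le e^{-M}/6$, since otherwise the claim follows from $|F_n-F|\le1$. Let $\eta^*$ be the dyadic number in $(K\varepsilon_n,2K\varepsilon_n]$, and let $h^*,z^*,k^*$ correspond to it through (4).

Since $\alpha\le1/4$, we have $z^*\le5\log(\mathcal N(h^*)/(\alpha\eta^*))$ and $z_0\le5\log(1/\alpha)$. Some $\varepsilon<\eta^*/K$ satisfies (7). By (6) and the monotonicity of $\phi$ and $\mathcal N$,

$$ne^{-M}\phi(h^*)J(\eta^*)\ge10z^*,\qquad ne^{-M}J_0(\eta^*)\ge10z_0.\tag{10}$$

*The marginal hazard.* Apply Lemmas 8.4(i) and 8.2 with $\rho=ne^{-M}$ and $k=z_0/\eta^*$. They give $\tilde\eta\le\eta^*$, except with probability $e^{-z_0}$.

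For each $i\ge0$, apply Lemma 8.1 to $A=\Im$ and $I=[0,t_1]$, with $k=2^iz_0/\eta^*$ and $z=z_0+i$. The total failure probability so far is at most $5e^{-z_0}\le\alpha/2$. Outside these failures, $\tilde\eta=2^{-i}\eta^*$ for some $i\ge0$, and

$$\sup_{[0,t_1]}|\Lambda_n-\Lambda_\Im|\le(1+i)\tilde\eta+12M\tilde\eta\le(1+12M)\eta^*.\tag{11}$$

*A good event for Step 2.* For each $\eta\le\eta^*$ there are $\mathcal N(h)$ balls $B$ and at most $\eta^{-2}$ grid intervals $I$. For each triple $(\eta,B,I)$, with $z,k$ as in (4), we require:

- the conclusions of Lemmas 8.1 and 8.3 for $A=B$ and $A=\Im$;
- the conclusion of Lemma 8.2 for $A=B$ and $\rho=ne^{-M}\phi(h)$;
- that $\#\{i:X_i\in B,\,T_i\in I\}$ be at least half its mean, whenever this mean is at least $8z/\eta^2$.

By Chernoff's bound, the last requirement fails with probability at most $e^{-z}$. So all the requirements hold, except with probability at most

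$$\sum_\eta10\,\mathcal N(h)\eta^{-2}e^{-z}\le\sum_\eta\alpha\eta/4\le\alpha/2.$$

We now work on the event where they hold together with (11).

*Every $y\in D$ is reached at accuracy $\eta^*$.* By (10), Lemma 8.4(ii) applies with $\rho=ne^{-M}\phi(h^*)$. It supplies either the interval $[0,y]$ or two intervals $I_0,I_1$. Enlarge each to the smallest grid interval containing it. Since $g\le1$, the integral of $g$ over each enlarged interval is at most $4\eta^*$, so each is followed by Lemma 8.2.

In the first alternative, case (a) holds. In the second, (3) shows that for every ball $B$ at this scale, the mean number of subjects of $B$ entering in each interval is at least $8z^*/\eta^{*2}$. Both intervals are therefore anchors. Hence $\hat\eta(x,y)\le\eta^*$ for all $x$ and $y$.

*The error at a reached point.* Let $y$ be reached at accuracy $\eta\le\eta^*$, and write $e_A=\Lambda_{A,k}-\Lambda_A$ for $A\in\{B,\Im\}$. The constants in the terms $O(\eta)$ below depend only on $M$.

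Since $\Gamma_{\Im,k}\le\Gamma_{B,k}$, Lemma 8.1 shows that each $e_A$ oscillates by at most $2(1+48M)\eta$ on a followed interval. As $e_A(0)=0$, case (a) gives

$$\Delta_\eta(y|x)=\Lambda_B(y)-\Lambda_\Im(y)+O(\eta).\tag{12}$$

Now let $I$ be an anchor and $s\in I$. The sums $\widetilde W_B(I)$ and $\widetilde W_\Im(I)$ of Lemma 8.3 are at least $z/\eta^2$, because their nonzero terms are at least one. The oscillation bound and Lemma 8.3 give

$$\log W_A(I)=\log\widetilde W_A(I)+e_A(s)+O(\eta)=\log\frac{n\mu(A)\nu(I)}\theta+e_A(s)+O(\eta).$$

The unknown factor $\nu(I)/\theta$ cancels in $m_n(I)$, leaving

$$m_n(I)=\log\mu(B)+e_B(s)-e_\Im(s)+O(\eta).$$

Taking $(I,s)=(I_0,0)$ and $(I_1,y)$ proves (12) in case (b).

*Conclusion.* Use (11) and (12) with $\eta=\hat\eta$. The map $v\mapsto1-e^{-v^+}$ is 1-Lipschitz, so $|F_n(y|x)-F_B(y)|\le c\eta^*$. Since $B\subset B(x,3\hat\eta^{1/\beta})$, A2(i) gives $|F_B(y)-F(y|x)|\le3^\beta c_1\eta^*$. Finally, $\eta^*\le2K\varepsilon_n$. ∎

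### Proof of Theorem 4.1

Let $Q=Q_p(x)\in D$ and $s=c\,\varepsilon_n/\tau$. By continuity, $F(Q|x)=p$. For $y\in D$, Proposition 4.1 and A2(iii) give $F_n(y|x)<p$ if $y<Q-s$, and $F_n(y|x)\ge p$ if $y\ge Q+s$. Since $Q_{p,n}(x)\in D$, it follows that $|Q_{p,n}(x)-Q|\le s$. ∎

### Proof of Corollary 4.1

Let $r_0=\inf_{(0,1]}r$. By Cauchy–Schwarz, $J(\varepsilon)\ge J_0(\varepsilon)\ge r_0\varepsilon^2$. For $n\ge2$, put

$$\varepsilon=h_n^\beta+2\sqrt{\frac{\log n}{r_0n\phi(h_n)}}.$$

If $\varepsilon>1$, then $\varepsilon_n\le\varepsilon$ trivially. Otherwise $\phi(h_n)\ge1/n$ and $\varepsilon\ge1/n$. By (5), both right sides in (7) are then at most $4\log n$, while both left sides are at least $4\log n$. So again $\varepsilon_n\le\varepsilon$. Theorem 4.1 and the Borel–Cantelli lemma finish the proof. ∎

### Proof of Theorem 4.2

Put $\varepsilon=\varepsilon_n/2$, $h=\varepsilon^{1/\beta}$, $\mathcal N=\mathcal N(h)$ and $\psi=\log(\mathcal N/(\alpha\varepsilon))$. By A3(ii),

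$$1\le\psi\le c\log(\mathcal N/\alpha).\tag{13}$$

Let $x_1,\dots,x_{\mathcal N}$ be the separated points, and set $\kappa_j(x)=(1-d(x,x_j)^\beta/\varepsilon)^+$. By A3(i),

$$\kappa_j(x_i)=\mathbf 1_{\{i=j\}},\qquad\varepsilon|\kappa_j(x)-\kappa_j(x')|\le d(x,x')^\beta,\qquad\int\kappa_j^2d\mu\le c_2\phi(h).\tag{14}$$

At least one inequality in (7) fails at $\varepsilon$.

**Case 1: the first inequality fails.** There are $u\in\mathcal U_\varepsilon$ and $m$ with $n\phi(h)\mathcal E(u,m)<\psi$. Change the signs of both if necessary, and project both onto $[0,\varepsilon]$. This does not increase $\mathcal E$. We may thus assume $0\le u,m\le\varepsilon$ and $u(t)=\varepsilon$ for some $t\in D$.

*The reference model.* Choose $s>0$ so small that $\omega:=\pi(1<T\le1+s)$ satisfies $n\phi(h)\omega\le1$. Choose $t_2\ge1+s$ with $\pi(T\le t_2)\ge1/2$. Model 0 has the laws $\mu,\pi$ and, for every $x$, the hazard

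$$\lambda_0=\frac\ell t\,\mathbf 1_{[0,1]}+\frac1s\,\mathbf 1_{(1,1+s]}+\mathbf 1_{(t_2,\infty)}.$$

Its $p$-quantile is $t$, and its sampling probability satisfies $\theta_0\ge e^{-M-1}/2$.

*The alternatives.* Extend $u$ linearly from $u(1)$ to $m$ on $[1,1+s]$, and by the constant $m$ afterwards. For $j\ge1$, model $j$ keeps $\pi$ and has

$$\Lambda_j(y|x)=\Lambda_0(y)+\sigma\kappa_j(x)u(y),\qquad\mu_j(dx)\propto e^{\sigma m\kappa_j(x)}\mu(dx).$$

Here $|\sigma|\le\min(1/4,\ell/2)$ is a small constant. We take $\sigma>0$ if $t$ lies in the right half of $D$, and $\sigma<0$ otherwise.

The construction after time 1 serves only to neutralize later entries. If $T\le1$ a.s., one may simply keep $\lambda_0$ and $u$ constant after 1.

On $[0,1]$ the hazard changes by at most $|\sigma|$. Each quantile moves from $t$ towards the farther endpoint of $D$, by at most $2|\sigma|/\ell$. By (14) and A3(iii), all these models belong to $\mathcal P$ when $|\sigma|$ is small enough.

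At $x_j$, the quantile equals $t$ in every model other than $j$. In model $j$ it differs from $t$ by at least $|\sigma|\varepsilon/M$, because $\Lambda_j(t|x_j)=\ell+\sigma\varepsilon$.

*The divergences.* On the event $\{T\le1\le C\}$,

$$(u(1)-m)^2\le2(u(T)-m)^2+2\int_T^1u'^2.$$

Integrating against $\pi$ gives $(u(1)-m)^2\pi(T\le1\le C)\le2\mathcal E(u,m)$. On $(1,1+s]$ we have $r\le\pi(T\le1\le C)+\omega$. Therefore

$$\int_1^\infty\frac{u'^2}{\lambda_0}\,r\le2\mathcal E(u,m)+\omega,\qquad\int_{\{T>1\}}(u(T)-m)^2d\pi\le\omega.$$

Lemma 8.5 with $\xi=m\kappa_j$, together with (13) and (14), now yields

$$n\,\mathrm{KL}(\mathbf P_j,\mathbf P_0)\le c\sigma^2n\phi(h)\big(\mathcal E(u,m)+\omega\big)\le c'\sigma^2\log(\mathcal N/\alpha).$$

For small $|\sigma|$, Lemma 8.6 gives (9).

**Case 2: the second inequality fails.** Choose $u$ with $n\int_0^1u'^2r<\log(1/\alpha)$, normalize it as before, and extend it by the constant $u(1)$. Construct model 0 as in Case 1. Model 1 keeps $\mu$ and has

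$$\Lambda_1(y|x)=\Lambda_0(y)+\sigma u(y),\qquad d\pi_1\propto e^{\sigma u(T)}d\pi.$$

Membership in $\mathcal P$ and separation of the quantiles hold as before. Lemma 8.5 with $\kappa=1$ and $\xi=u$ gives $n\,\mathrm{KL}(\mathbf P_1,\mathbf P_0)\le c\sigma^2\log(1/\alpha)$. Lemma 8.6, with a single alternative, concludes the proof. ∎

### Proof of Theorem 4.3

For both modified rates, the first inequality in (7) implies the second. So the first inequality fails at every $\varepsilon$ below the rate.

(i) Repeat Case 1 with $\varepsilon=\varepsilon_n'/2$ and a function $u$ satisfying $n\phi(h)\int_0^1u'^2r<\psi$, extended by the constant $u(1)$. In model $j$, let $(X,T,C)$ have, before conditioning on $Y\ge T$, the law proportional to $e^{\sigma\kappa_j(X)u(T)}d\mu\,d\pi$. These models belong to the enlarged class. In Lemma 8.5 we now have $\xi=\kappa_ju$, so the second term vanishes. The conclusion follows as before.

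(ii) Let $\varepsilon$ be a small constant multiple of $\varepsilon_n''$, so that $\mathcal N\ge2$ by A3(ii). Since the balls are disjoint, A3(i) gives $\bar\kappa_j:=\int\kappa_jd\mu\le c_2/(1+c_2)$.

Take model 0 with $t$ the midpoint of $D$ and $s=1$. Let $v(y)=y(1-y)\mathbf 1_{[0,1]}(y)$. Keep $\mu$ and $\pi$, and set

$$F_j(y|x)=F_0(y)+\sigma\varepsilon(\kappa_j(x)-\bar\kappa_j)v(y).$$

For small $\sigma>0$, these models lie in $\mathcal P$. At $x_j$, the quantile is at most $t-c\sigma\varepsilon$ in model $j$, and at least $t$ in all the other models.

The marginal law of $Y$ is the same in every model. Hence so are $\theta$ and the law of $(T,Z,\delta)$. If $X$ is recorded only when $\delta=1$, the likelihood ratio of one observation is

$$1+\delta\,\sigma\varepsilon(\kappa_j(X)-\bar\kappa_j)\,v'(Z)/f_0(Z).$$

Its $\chi^2$ divergence, which bounds the Kullback–Leibler divergence, is at most

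$$c\sigma^2\varepsilon^2\phi(h)\int_0^1r\le c\sigma^2\psi/n.$$

We conclude by (13) and Lemma 8.6. ∎

## 7. Conclusion

Under (2) and A1–A3, two quantities determine how well conditional quantiles can be estimated from LTRC data. The marginal law must be learned from follow-up, but the whole sample contributes to it; this gives $J_0$. The effect of the covariate must be learned locally, but entries and follow-up both contribute to it; this gives $J$.

When the laws are fixed and the risk probability is bounded below, both moduli are quadratic and the classical rate is optimal. Otherwise the entry times can improve the rate substantially. The estimator requires no knowledge of $\mu$, $\pi$ or the constants $c_1,M,\tau$. It does use $\beta$, and we have not addressed adaptation to this exponent.

## 8. Appendix

In Lemmas 8.1–8.3, $A$ is a fixed set with $\mu(A)>0$ and $\lambda_A\le M$ on $[0,1]$. Also $I=[a,b]\subset[0,1]$ is fixed, $k\ge1$ is an integer, and $z>0$.

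**Lemma 8.1.** *Let $e_A=\Lambda_{A,k}-\Lambda_A$. With probability at least $1-2e^{-z}$,*

$$\sup_{t\in I}|e_A(t)-e_A(a)|\le z/k+2M\,\Gamma_{A,k}(I).$$

*Proof.* Condition on the indicators $\mathbf 1_{\{X_i\in A\}}$ and the pairs $(T_i,C_i)$. By (2), the $Y_i$ with $X_i\in A$ are independent, with hazard $\lambda_A$ after $T_i$. So $N_A$ has intensity $R_A\lambda_A$.

The process $H=k/(R_A+k)$ is predictable and takes values in $(0,1]$. For either sign,

$$\exp\Big\{\pm\int_a^tH\,dN_A-\int_a^t(e^{\pm H}-1)R_A\lambda_A\Big\}$$

is a nonnegative local martingale starting at one (Andersen et al., 1993, Chapter II). By the maximal inequality, its supremum exceeds $e^z$ with probability at most $e^{-z}$.

We have $e^{\pm H}-1\mp H\le H^2$ and $H^2R_A\le kH$. Hence, with probability at least $1-2e^{-z}$, for all $t\in I$,

$$\Big|\int_a^t\frac{dN_A-R_A\lambda_A\,ds}{R_A+k}\Big|\le\frac zk+M\int_IH.$$

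The integral on the left equals $e_A(t)-e_A(a)+\int_a^tH\lambda_A$. The last term lies between $0$ and $M\int_IH$, and $\int_IH=\Gamma_{A,k}(I)$. ∎

**Lemma 8.2.** *Let $0<\rho\le ne^{-M}\mu(A)$ and $g=k/(\rho r+k)$. With probability at least $1-e^{-k}$, we have $\Gamma_{A,k}(I)\le6\int_Ig$.*

*Proof.* If $R$ is binomial with parameters $n$ and $q>0$, then

$$\mathbf E(R+k)^{-k}\le\mathbf E\frac{R!}{(R+k)!}=\frac{n!}{(n+k)!\,q^k}\sum_{j=0}^n\binom{n+k}{j+k}q^{j+k}(1-q)^{n-j}\le(nq)^{-k}.$$

So the $L^k$ norm of $1/(R+k)$ is at most $\min\{1/(nq),1/k\}\le2/(nq+k)$. The final bound also holds for $q=0$.

By (3), $R_A(t)$ is binomial with mean at least $\rho r(t)$. Minkowski's integral inequality gives $\|\Gamma_{A,k}(I)\|_{L^k}\le2\int_Ig$. Markov's inequality then bounds the failure probability by $3^{-k}$. ∎

**Lemma 8.3.** *Let $\eta\le e^{-M}/6$ and $\widetilde W_A(I)=\sum_i\mathbf 1_{\{X_i\in A,\,T_i\in I\}}e^{\Lambda_A(T_i)}$. With probability at least $1-2e^{-z}$,*

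$$\widetilde W_A(I)\ge\frac z{\eta^2}\quad\Longrightarrow\quad\Big|\log\widetilde W_A(I)-\log\frac{n\mu(A)\nu(I)}\theta\Big|\le12e^M\eta.$$

*Proof.* Write $W=\widetilde W_A(I)$. By (3), $\mathbf EW=n\mu(A)\nu(I)/\theta$. The summands lie in $[0,e^M]$, so Bernstein's inequality gives, with the stated probability,

$$|W-\mathbf EW|\le\sqrt{2e^Mz\,\mathbf EW}+e^Mz.$$

Suppose $z\le\eta^2W$, and put $q=\mathbf EW/W$. Then $|1-q|\le\eta\sqrt{2e^Mq}+e^M\eta^2$. Dividing by $1+\sqrt q$ gives $|1-\sqrt q|\le3e^M\eta\le1/2$. Hence $|\log q|\le4|1-\sqrt q|\le12e^M\eta$. ∎

The next lemma links the moduli to the estimator. Its test functions are of the kind used for weighted Hardy inequalities (Muckenhoupt, 1972).

**Lemma 8.4.** *Let $\rho,z,\eta>0$, $k=z/\eta$, $g=k/(\rho r+k)$ and $G(t)=\int_0^tg$.*

*(i) If $\rho J_0(\eta)>z$, then $G(t_1)\le\eta$.*

*(ii) If $\rho J(\eta)\ge10z$ and $y\in D$, then either $G(y)\le\eta$, or there are closed intervals $I_0\ni0$ and $I_1\ni y$ in $[0,1]$ such that*

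$$\int_{I_i}g\le2\eta\quad\text{and}\quad\rho\,\nu(I_i)\ge8z/\eta^2,\qquad i=0,1.$$

*Proof.* We have $0<g\le1$ and $\rho g^2r\le kg$. Suppose that $G(y)>\eta$ for some $y\in D$. Define

$$u_0=\min(G,\eta),\qquad u_1=(\eta-|G-G(y)|)^+,$$

$$I_0=\{G\le\eta\},\qquad I_1=\{|G-G(y)|\le\eta\}.$$

Both functions belong to $\mathcal U_\eta$. Moreover $|u_i'|=g\mathbf 1_{I_i}$ almost everywhere, $\int_{I_0}g=\eta$ and $\int_{I_1}g\le2\eta$. Therefore

$$\rho\int u_0'^2r\le z,\qquad\rho\int u_1'^2r\le2z.$$

The first bound, with $y=t_1$, proves (i) by contradiction.

For (ii), take $m_0=\eta$ and $m_1=0$. Then $|u_i-m_i|\le\eta\mathbf 1_{I_i}$, so

$$10z\le\rho\,\mathcal E(u_i,m_i)\le2z+\eta^2\rho\,\nu(I_i).\qquad∎$$

**Lemma 8.5.** *Let model 0 have laws $\mu,\pi$, a hazard $\lambda_0$ not depending on $x$, and sampling probability $\theta_0$. Let $\kappa(x)$, $u(t)$ and $\xi(x,t)$ take values in $[0,1]$, with $u$ Lipschitz and $u(0)=0$. Suppose $|\sigma|\le1/4$ and $|\sigma u'|\le\lambda_0/2$.*

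*In model 1, before conditioning on $Y\ge T$, let $(X,T,C)$ have law proportional to $e^{\sigma\xi}d\mu\,d\pi$. Given $(X,T,C)$, let $Y$ have cumulative hazard $\Lambda_0+\sigma\kappa(X)u$. Then, for one observation, with an absolute constant $c$ and the convention $0/0=0$,*

$$\mathrm{KL}(\mathbf P_1,\mathbf P_0)\le\frac{c\sigma^2}{\theta_0}\Big\{\int\kappa^2d\mu\int_0^\infty\frac{u'^2}{\lambda_0}\,r+\iint(\xi-\kappa u)^2d\mu\,d\pi\Big\}.$$

*Proof.* Revealing $C$ can only increase the divergence. Under $\mathbf P_0$, the law of $(X,T,C)$ has density at most $1/\theta_0$ with respect to $\mu\otimes\pi$. Under $\mathbf P_1$, this law is multiplied by $e^\zeta/\mathbf E_0e^\zeta$, where $\zeta=\sigma(\xi-\kappa u)$ and $|\zeta|\le1/4$. The divergence between the two laws of $(X,T,C)$ is at most

$$\mathrm{Var}_0(e^\zeta)/(\mathbf E_0e^\zeta)^2\le c\,\mathbf E_0\zeta^2.$$

This gives the second term.

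Put $\lambda_1=\lambda_0+\sigma\kappa(X)u'$. Given $(X,T,C)$, the divergence between the two laws of $(Z,\delta)$ is

$$\int_T^C\Big(\lambda_1\log\frac{\lambda_1}{\lambda_0}-\lambda_1+\lambda_0\Big)(y)\,e^{-\int_T^y\lambda_1}dy\le\int_T^C\frac{(\lambda_1-\lambda_0)^2}{\lambda_0}\,dy.$$

Under $\mathbf P_1$, the density of $(X,T,C)$ is at most $e^{1/2}/\theta_0$. Integrating gives the first term, and the chain rule completes the proof. ∎

The last lemma is a standard Fano-type argument; see Tsybakov (2009, Chapter 2) for the method.

**Lemma 8.6.** *Let $\alpha\le1/4$ and $L\ge1$. Suppose that the quantile functions of models $0,\dots,L$ are pairwise at least $2s$ apart in the maximum norm over a finite subset of $\Omega$. Suppose also that $n\,\mathrm{KL}(\mathbf P_j,\mathbf P_0)<\frac14\log(L/\alpha)$ for every $j$. Then, for every estimator, there is a model in which its uniform error is at least $s$ with probability greater than $\alpha$.*

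*Proof.* Let $E_j$ be the event that the estimator is at distance less than $s$ from the $j$th quantile function on the finite set. These events are disjoint.

If the claim fails, then $\mathbf P_j(E_j)\ge1-\alpha$ for all $j$. In particular, $\mathbf P_0(E_j)\le\alpha/L$ for some $j\ge1$. The data processing inequality gives

$$n\,\mathrm{KL}(\mathbf P_j,\mathbf P_0)\ge(1-\alpha)\log(L/\alpha)-\log2\ge\tfrac14\log(L/\alpha),$$

which is a contradiction. ∎
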